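# Greedy Online Multicommodity Routing with Affine Prices: A Proof by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harks, Heinz, and Pfetsch proved that the greedy algorithm for routing $K$ splittable commodities online is $\frac{4K^2}{(1+K)^2}$-competitive if the arc prices are affine with nonnegative coefficients. We give a short, self-contained proof of this theorem. The idea is to compare the greedy flow with an offline flow that carries $c=\frac{2K}{K+1}$ times the demand. The greedy flow is no more expensive than this scaled flow, and scaling by $c$ raises costs by at most the factor $c^2$. The argument has no parameters to tune and does not treat the constant terms of the prices separately. It applies unchanged to all nonnegative, nondecreasing, continuous concave price functions.

## 1. Introduction

Suppose that $K$ demands arrive one at a time in a network whose arcs become more expensive as their load grows. A demand may be split over several paths, but its routing has to be fixed before the next demand is known. The greedy algorithm SEQ picks a cheapest routing in each step. Harks, Heinz, and Pfetsch [8, 9] introduced this model to describe markets for network capacity. Their main theorem [8, Theorem 3.2] states that, for affine prices with nonnegative coefficients, SEQ pays at most $\frac{4K^2}{(1+K)^2}$ times the offline optimum.

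The proof in [8] is the work closest to ours. It expands a square with two free parameters into double sums and adds an auxiliary inequality for the constant terms of the prices. It then applies the optimality conditions of SEQ and the Cauchy–Schwarz inequality, and finally optimizes the parameters. Our comparisons refer to this proof. The journal version [9] states the same bound, but we have not examined its proof.

Bounds that do not depend on $K$ are known in several related settings. For polynomial prices of degree $\ell$ with nonnegative coefficients, Harks, Heinz, Pfetsch, and Vredeveld [10] obtain $(\ell+1)^{\ell+1}$. The same constant appears in the priority model of Farzad, Olver, and Vetta [6] and in the primal-dual analysis of power costs by Gupta, Krishnaswamy, and Pruhs [7]. For fractional load balancing with sums of squared loads, Borst and Kashaev [1] prove the factor $4$ by semidefinite dual fitting, and Chen, Im, and Sirri [2, Lemma 3.8] give a short direct proof. These results do not give the dependence on $K$.

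We borrow the comparison with larger demands from selfish routing. Roughgarden and Tardos [11] showed that an equilibrium has no larger total latency than an optimal flow for twice the demand. Correa, Schulz, and Stier-Moses [4] refined this factor according to the class of latency functions. As we recall, condition (3) below is also the one they use in [3] to pass from affine to concave latencies.

In this paper we derive the theorem of [8] from the two inequalities

$$
\mathrm{SEQ}(\sigma)\;\le\;\mathrm{OPT}(c\sigma)\;\le\;c^2\,\mathrm{OPT}(\sigma),\qquad c=\frac{2K}{K+1},
$$

where $c\sigma$ is the sequence $\sigma$ with all demands multiplied by $c$. The first holds because, at the final prices, the greedy flow is within a factor $c$ of a cheapest routing. The second is a substitution in an integral. This explains why the bound is a square. Both inequalities hold for all nonnegative, nondecreasing, continuous concave prices.

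Section 2 sets up the model and the optimality condition of SEQ. Section 3 contains the proof, and Section 4 collects some comments. No result from the literature is needed.

## 2. Problem Description

Let $D=(V,A)$ be a finite directed network. Every arc $a$ has a continuous nondecreasing price function $p_a:\mathbb R_+\to\mathbb R_+$. The input $\sigma$ is a sequence of $K\ge1$ commodities. Commodity $k$ asks for $d_k>0$ units to be sent from $s_k$ to a node $t_k$ reachable from $s_k$. A *feasible flow* for it is an $s_k$-$t_k$ flow $f^k\in\mathbb R_+^A$ of value $d_k$. These flows form a convex set.

For feasible flows $f^1,\dots,f^K$, let $F^k=f^1+\dots+f^k$ be the load after step $k$, with $F^0=0$ and $F=F^K$. For a load vector $L\in\mathbb R_+^A$ put

$$
p(L)=\big(p_a(L_a)\big)_{a\in A},\qquad \Phi(L)=\sum_{a\in A}\int_0^{L_a}p_a(z)\,dz .
$$

As in [8], commodity $k$ pays

$$
\sum_{a\in A}\int_0^{f_a^k}p_a(F_a^{k-1}+z)\,dz=\Phi(F^k)-\Phi(F^{k-1}),
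$$

so the total cost is $\Phi(F)$. Since the prices are nondecreasing, $\Phi$ is convex with gradient $p$. Hence

$$
\Phi(L')\;\ge\;\Phi(L)+p(L)\cdot(L'-L)\qquad\text{for all }L,L'\in\mathbb R_+^A. \tag{1}
$$

In step $k$, the algorithm SEQ chooses a feasible flow $f^k$ minimizing $\Phi(F^{k-1}+f^k)$, with ties broken arbitrarily. Its total cost is $\mathrm{SEQ}(\sigma)$. The least total cost of any feasible flows for the $K$ commodities is $\mathrm{OPT}(\sigma)$. We call SEQ *$\rho$-competitive* if $\mathrm{SEQ}(\sigma)\le\rho\,\mathrm{OPT}(\sigma)$ on every instance.

We need the classical first order condition (cf. Dafermos and Sparrow [5]).

**Lemma 2.1.** *If SEQ chooses $f^k$ and $x^k$ is any feasible flow for commodity $k$, then*

$$
p(F^k)\cdot f^k\;\le\;p(F^k)\cdot x^k. \tag{2}
$$

*Proof.* The flow $f^k+t(x^k-f^k)$ is feasible for $0\le t\le1$. Thus $\Phi\big(F^k+t(x^k-f^k)\big)$ is smallest at $t=0$, and its right derivative there, $p(F^k)\cdot(x^k-f^k)$, is nonnegative. $\square$

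## 3. Competitive Analysis of SEQ

We use only one further property of the prices:

$$
p_a(\lambda z)\;\ge\;\lambda\,p_a(z)\qquad\text{for all }a\in A,\ z\ge0,\ 0\le\lambda\le1. \tag{3}
$$

For an affine price $p_a(z)=q_az+r_a$ with $q_a,r_a\ge0$, the two sides differ by $(1-\lambda)r_a\ge0$. More generally, every concave price function satisfies (3), because $p_a(0)\ge0$.

**Theorem 3.1.** *Assume that the price functions satisfy (3), and let $c=\frac{2K}{K+1}$. Then every sequence $\sigma$ of $K$ commodities satisfies*

$$
\mathrm{SEQ}(\sigma)\;\le\;\mathrm{OPT}(c\sigma)\;\le\;c^2\,\mathrm{OPT}(\sigma).
$$

*In particular, SEQ is $\frac{4K^2}{(1+K)^2}$-competitive for affine price functions with nonnegative coefficients.*

*Proof.* Let $f^1,\dots,f^K$ be the flows chosen by SEQ. Let $x^1,\dots,x^K$ be any feasible flows for $\sigma$, with total load $X$. On each arc $a$, the Cauchy–Schwarz inequality gives

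$$
\sum_{k=1}^K F_a^kf_a^k\;=\;\frac12(F_a)^2+\frac12\sum_{k=1}^K(f_a^k)^2\;\ge\;\frac12\Big(1+\frac1K\Big)(F_a)^2\;=\;\frac{(F_a)^2}{c}.
$$

If $F_a>0$, then $p_a(F_a^k)\ge p_a(F_a)F_a^k/F_a$ by (3), and therefore

$$
p_a(F_a)F_a\;\le\;c\sum_{k=1}^K p_a(F_a^k)f_a^k. \tag{4}
$$

If $F_a=0$, both sides of (4) vanish. Summing (4) over the arcs, applying (2), and using that prices never fall, we get

$$
p(F)\cdot F\;\le\;c\sum_{k=1}^K p(F^k)\cdot f^k\;\le\;c\sum_{k=1}^K p(F^k)\cdot x^k\;\le\;p(F)\cdot cX. \tag{5}
$$

By (1) and (5),

$$
\Phi(cX)\;\ge\;\Phi(F)+p(F)\cdot(cX-F)\;\ge\;\Phi(F).
$$

On the other hand, (3) with $\lambda=1/c$ says that $p_a(cz)\le c\,p_a(z)$, so

$$
\Phi(cX)\;=\;c\sum_{a\in A}\int_0^{X_a}p_a(cz)\,dz\;\le\;c^2\,\Phi(X).
$$

The feasible flows for $c\sigma$ are exactly the flows $cx^1,\dots,cx^K$ with $x^1,\dots,x^K$ feasible for $\sigma$. Minimizing over $x^1,\dots,x^K$ in $\Phi(F)\le\Phi(cX)\le c^2\Phi(X)$ proves the theorem. $\square$

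**Remark 3.2.** The optimality condition, the monotonicity of the prices, and the Cauchy–Schwarz step are shared with [8]. What changes is that we aim at (5), which is linear in the offline load and contains neither the online nor the offline cost. The constant $c$ then comes directly from the Cauchy–Schwarz step, and convexity does the rest. This removes the two parameters and their optimization, the expansion of the square, and the auxiliary inequality for the $r_a$ with its assumption $K\ge2$. For affine prices, the square of [8] reappears, up to a constant factor, as the slack $\frac12\sum_a q_a(cX_a-F_a)^2$ in (1). We never have to compute it.

**Remark 3.3.** The factor $c$ in (5) is best possible for every $K$, already for affine prices. Take the network of [8, Proposition 3.5]. It has a common arc $(s,t)$ with price $z$ and, for each $k$, arcs $(s_k,s)$ and $(t,t_k)$ with price $0$ and a direct arc $(s_k,t_k)$ with constant price $k$. Let all $K$ demands be $1$.

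If the common arc carries load $k-1$, then sending $y\in[0,1]$ units of commodity $k$ over it and the rest directly costs $k-y+y^2/2$. This is smallest at $y=1$. So SEQ sends everything over $(s,t)$, and $p(F)\cdot F=K^2$. Using only the direct arcs gives $p(F)\cdot X=K(K+1)/2$. The quotient is $c$.

## 4. Final Comments and Future Research

The network plays no role in the proof. Theorem 3.1 remains valid whenever request $k$ has to be served by a vector from a nonempty compact convex subset of $\mathbb R_+^A$, where $c\sigma$ now means that these sets are scaled by $c$.

The same two steps also recover the bound $(\ell+1)^{\ell+1}$ from [10]. A polynomial price of degree at most $\ell$ with nonnegative coefficients satisfies $p_a(\lambda z)\ge\lambda^\ell p_a(z)$ for $0\le\lambda\le1$. Together with monotonicity, this yields

$$
\sum_{k=1}^K p_a(F_a^k)f_a^k\;\ge\;\int_0^{F_a}p_a(z)\,dz\;\ge\;\frac{p_a(F_a)F_a}{\ell+1}.
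$$

Thus (4) and (5) hold with $c=\ell+1$, and $\Phi(F)\le\Phi(cX)\le c^{\ell+1}\Phi(X)$.

Remark 3.3 concerns only the intermediate inequality (5). We do not claim that $c^2$ is the exact competitive ratio of SEQ for affine prices and fixed $K\ge2$. The lower bound proved in [8] is $\frac{2K-1}{K}$, and it would be interesting to determine the exact value for every $K$.

## References

[1] S. Borst and D. Kashaev, *Improved online load balancing in the two-norm*, arXiv:2511.03345, 2025.

[2] Q. Chen, S. Im, and S. Sirri, *Online load balancing under symmetric norms*, arXiv:2612.37579, 2026.

[3] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, *Selfish routing in capacitated networks*, Math. Oper. Res., 29 (2004), pp. 961–976.

[4] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, *A geometric approach to the price of anarchy in nonatomic congestion games*, Games Econom. Behav., 64 (2008), pp. 457–469.

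[5] S. Dafermos and F. Sparrow, *The traffic assignment problem for a general network*, J. Res. Natl. Bur. Stand., Sect. B, 73 (1969), pp. 91–118.

[6] B. Farzad, N. Olver, and A. Vetta, *A priority-based model of routing*, Chicago J. Theoret. Comput. Sci., 2008.

[7] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Online primal-dual for non-linear optimization with applications to speed scaling*, arXiv:1109.5931, 2011.

[8] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, ZIB-Report 07-16, Zuse Institute Berlin, June 2007.

[9] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, Theory Comput. Syst., 45 (2009), pp. 533–554.

[10] T. Harks, S. Heinz, M. E. Pfetsch, and T. Vredeveld, *Online multicommodity routing with time windows*, ZIB-Report 07-22, Zuse Institute Berlin, 2007.

[11] T. Roughgarden and É. Tardos, *How bad is selfish routing?*, J. ACM, 49 (2002), pp. 236–259.
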